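\documentclass[envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\ass}{\mathrel{:=}}
\newcommand{\va}{\vec{a}}
\newcommand{\vs}{\vec{s}}
\newcommand{\vu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\vw}{\vec{w}}
\newcommand{\vy}{\vec{y}}
\newcommand{\vR}{\vec{R}}

\title{Invariant Generation for Multi-Path Loops:\\
A Short Proof of a Corrected Termination Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The polynomial equalities that hold throughout a program loop form an ideal.
For multi-path loops with extended P-solvable paths, Humenberger, Jaroschek and
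Kov\'acs proposed a fixed point algorithm for this ideal. They stated that it is
correct and stops within $m$ rounds, where $m$ is the number of program
variables. In this paper we show that this statement is false, and we give a
short proof of a corrected one. The algorithm runs forever on the loop with
branches $v\ass -v$ and $v\ass 1-v$. Whenever it stops, its output is correct,
and it does stop within $m$ rounds if the ideal of algebraic dependencies of
every path is prime. These two facts follow from one lemma, proved by linear
algebra, and the Krull dimension of a polynomial ring. No ideal has to be
decomposed. For non-zero exponential bases, the added hypothesis says that the
bases of each path generate a torsion-free group, and every group of bases with
torsion admits a counterexample. Without the hypothesis, the algorithm stops if
and only if the number of minimal primes of the computed ideals is bounded.
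\end{abstract}


\section{Introduction}

Verifying a program with loops calls for relations among its variables that
survive every iteration. In this paper we study the computation of all such
relations that are polynomial equalities. We work in the setting of Humenberger,
Jaroschek and Kov\'acs~\cite{hjk}, where a loop has $m$ variables and $r$ paths,
and each path is \emph{extended P-solvable}: its iterates have a closed form in
the loop counter, exponential sequences $\theta^n$ and factorial sequences.
The algorithm of~\cite{hjk} proceeds in rounds. In each round it passes an ideal
through the $r$ paths, and it stops once the ideal is stable or zero. The main
result of that paper (Theorem~21 and Corollary~22) asserts that (i)~the output
is the ideal of all polynomial invariants, (ii)~the algorithm terminates, and
(iii)~it needs at most $m$ rounds, that is, $m\cdot r$ steps.

We do not prove this result at its stated strength, because (ii) and (iii) are
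false. On the loop with branches $v\ass -v$ and $v\ass 1-v$ the algorithm does
not terminate, and on loops with two variables it can terminate after
arbitrarily many rounds. We prove (i) in the full generality of~\cite{hjk}. We
prove (ii) and (iii), with the same bound, under one additional hypothesis: for
each path, the ideal of algebraic dependencies among the counter and the
exponential and factorial sequences is prime (Theorem~\ref{thm:main}). If the
bases $\theta$ are non-zero, this means that the bases of each path generate a
torsion-free group. It holds, for instance, if all bases are positive real
numbers.

The proof rests on a single lemma. We substitute the closed form of a path into
a polynomial and expand the result in a basis modulo the current ideal. This
one expansion shows that a step of the algorithm computes exactly the invariants
of the states reached so far, and also that a step with a prime ideal of
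dependencies preserves primality. The ideals then decrease because the sets of
states increase, and the Krull dimension bounds the number of rounds. Thus the
minimal decompositions of~\cite{hjk} are not needed, and neither are its lemmas
on radical ideals and on containment.

We proceed as follows. Section~\ref{sec:prelim} fixes the programming model and
lists the algebra we use. Section~\ref{sec:main} contains the lemma and the
theorem. Section~\ref{sec:limits}, on which that proof does not depend,
gives the counterexamples, locates the error in~\cite{hjk}, and characterizes
termination without the primality hypothesis.

\medskip
\noindent{\bf Related Work.}
The closest predecessor of~\cite{hjk} is~\cite{kovacs}, which treats P-solvable
loops, that is, closed forms without factorials. Its termination argument
follows the dimensions of the primes in a minimal decomposition. As pointed out
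in~\cite{hjk}, it assumes that the ideal of algebraic dependencies is prime. Our
hypothesis is therefore the one implicit in~\cite{kovacs}, and our examples show
that it cannot simply be dropped. Earlier, Rodr\'iguez-Carbonell and
Kapur~\cite{kapur} obtained a bound of $2m+1$ iterations for their procedure on
solvable assignments with positive rational eigenvalues, again by following
irreducible components. Unlike these proofs, ours handles a single prime ideal
per round.

The dimension count itself is classical. It shows that irreducible subvarieties
through the identity generate a closed subgroup of an algebraic
group~\cite[Sect.~7.5]{humphreys}, and it is used in this form
in~\cite{djk,hopw}. Those arguments rely on the irreducibility of products and
images of varieties. To apply them here one would also have to relate varieties
to the ideals that the algorithm computes. Lemma~\ref{lem:step} does both jobs
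at once, without varieties or the Nullstellensatz. Its second part corresponds
to Lemma~18 of~\cite{hjk}, and the expansion in its proof is the textbook device
for tensor products of integral domains~\cite[Sect.~1.5]{springer}. We use no
result of~\cite{hjk}.

For affine assignments over the rationals, Hrushovski, Ouaknine, Pouly and
Worrell~\cite{hopw} compute all polynomial invariants by a different method,
which does allow roots of unity. The completeness claim of~\cite{hjk} is
repeated in~\cite{aligatorjl,cyphert}, and we know of no earlier counterexample
to it.


\section{Preliminaries}\label{sec:prelim}

\subsection{Programming Model and Invariants}

Throughout, $\K$ is a computable, algebraically closed field of characteristic
zero. A program has variables $\vv=(v_1,\dots,v_m)$ with $m\geq1$, and their
initial values are indeterminates $\vu=(u_1,\dots,u_m)$. Tests are ignored, so a
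multi-path loop is a non-deterministic program
\begin{equation}\label{eq:program}
  (L_1;\dots;L_r)^*,\qquad L_i=B_i^*.
\end{equation}
Here each $B_i$ is a block of rational assignments, and the star means any
finite number of repetitions, possibly none. The block $B_i$ may refer to a
counter $n$, which starts at $0$ whenever $L_i$ is entered and is not one of the
$v_j$.

A \emph{state} is a vector $\va\in\K(\vu)^m$, which expresses the current values
through the initial ones. Executions start in the state $\vu$.

\begin{definition}
For a set $S$ of states, let
\[\Inv(S)=\{f\in\K[\vu,\vv]\mid f(\vu,\va)=0\text{ for all }\va\in S\}.\]
If $S$ is the set of reachable states of~\eqref{eq:program}, then $\Inv(S)$ is
the \emph{invariant ideal} of the loop.
\end{definition}

Since $\K$ is infinite, a rational function that vanishes outside a hypersurface
is zero. Hence the invariant ideal consists of exactly those relations between
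initial and current values that hold on all executions over $\K$ without
division by zero.

\subsection{Polynomial Rings and Ideals}

We write $\A:\langle d\rangle^\infty=\{f\mid d^ef\in\A\text{ for some }e\in\N\}$
for the saturation of an ideal $\A$ by a polynomial $d$. Sums of ideals in
different variables are formed in the polynomial ring in all of these variables.
Prime ideals are proper. The \emph{length} of a chain of primes is its number of
strict inclusions. The proof of Theorem~\ref{thm:main} needs one standard
fact~\cite{eisenbud}.

\begin{theorem}[Krull dimension]\label{thm:krull}
In a polynomial ring in $N$ variables over a field, every chain of prime ideals
has length at most $N$.
\end{theorem}


\section{Extended P-Solvable Loops}\label{sec:main}

We first recall how~\cite{hjk} represents one inner loop. We then determine the
effect of such a loop on an ideal and derive the main theorem.

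\subsection{Loops with assignments only}

Let $\theta_1,\dots,\theta_\kappa\in\K$, which we call the \emph{bases}. Let
$\zeta_1,\dots,\zeta_\ell\in\K$ be pairwise distinct modulo $\Z$, with none of
them a negative integer. We write
$(n+\zeta)^{\underline n}=(\zeta+1)\cdots(\zeta+n)$ and
\[\vs(n)=\bigl(n,\ \theta_1^n,\dots,\theta_\kappa^n,\
  (n+\zeta_1)^{\underline n},\dots,(n+\zeta_\ell)^{\underline n}\bigr),\]
and we let the variables $\vy=(y_0,\dots,y_{\kappa+\ell})$ stand for these
sequences. Their \emph{ideal of algebraic dependencies} is
\[I=\{c\in\K[\vy]\mid c(\vs(n))=0\text{ for all }n\in\N\}.\]

An extended P-solvable loop $L=B^*$ has a \emph{closed form}
$\vR=(R_1,\dots,R_m)$, where $R_j=p_j/q_j$ with $p_j,q_j\in\K[\vv,\vy]$, such
that $n$ iterations turn $\vv$ into $\vR(\vv,\vs(n))$. Put
$d=\operatorname{lcm}(q_1,\dots,q_m)$. As in~\cite{hjk}, the loop is identified
with its closed form. It therefore maps a set $S$ of states to
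\[L(S)=\{\vR(\va,\vs(n))\mid \va\in S,\ n\in\N,\ d(\va,\vs(n))\neq0\}.\]
We also keep the standing assumption of~\cite[Sect.~3.2, Remark~16]{hjk} that
zero iterations are always possible and change nothing: $d(\vv,\vs(0))=1$ and
$\vR(\vv,\vs(0))=\vv$. We use it only through its consequence
\begin{equation}\label{eq:zero}
  S\subseteq L(S).
\end{equation}

\subsection{Composing an ideal with a closed form}

Let $\vw$ be $m$ new variables for the values after $L$, and let
$J=\langle q_1w_1-p_1,\dots,q_mw_m-p_m\rangle$. One step of the algorithm
replaces an ideal $\A$ of $\K[\vu,\vv]$ by
\[\Phi_L(\A)=\{f\in\K[\vu,\vv]\mid
  f(\vu,\vw)\in(J+\A+I):\langle d\rangle^\infty\}.\]
This is the recursion of~\cite[Sect.~3.2]{hjk}, with the variables renamed after
each step. It is a saturation followed by an elimination, so it can be computed
with Gr\"obner bases.

\begin{lemma}\label{lem:step}
Let $S$ be a set of states and $\A=\Inv(S)$.
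\begin{enumerate}
\item $\Phi_L(\A)=\Inv(L(S))$.
\item If $\A$ and $I$ are prime, then $\Inv(L(S))$ is prime.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in\K[\vu,\vv]$, choose a positive integer $D>\deg f$ and put
$\hat f=d^Df(\vu,\vR)$. This is a polynomial in $\vu,\vv,\vy$ and a multiple
of $d$. Using a basis of the $\K$-vector space $\K[\vu,\vv]/\A$, write
\[\hat f\equiv\sum_t b_t(\vu,\vv)\,c_t(\vy)\pmod{\A},\]
where the $b_t$ are linearly independent modulo $\A$. For each $n\in\N$ we then
have
\begin{equation}\label{eq:one}
  \hat f(\vu,\vv,\vs(n))\in\A\iff c_t(\vs(n))=0\text{ for all }t.
\end{equation}
The left side says that $f$ vanishes at $\vR(\va,\vs(n))$ for all $\va\in S$
with $d(\va,\vs(n))\neq0$. Letting $n$ vary, we get
\begin{equation}\label{eq:all}
  f\in\Inv(L(S))\iff c_t\in I\text{ for all }t.
\end{equation}

\emph{Part 1.} If $f\in\Inv(L(S))$, then $\hat f\in\A+I$ by~\eqref{eq:all}.
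Modulo $J$ we have $dw_j\equiv dR_j$, and hence $d^Df(\vu,\vw)\equiv\hat f$. So
$f\in\Phi_L(\A)$. Conversely, let $d^ef(\vu,\vw)\in J+\A+I$, and let $\va\in S$
and $n\in\N$ satisfy $d(\va,\vs(n))\neq0$. Substituting $\va$, $\vs(n)$ and
$\vR(\va,\vs(n))$ for $\vv$, $\vy$ and $\vw$ annihilates $J$, $\A$ and $I$, but
not $d$. So $f$ vanishes at $\vR(\va,\vs(n))$.

\emph{Part 2.} By~\eqref{eq:zero}, $\Inv(L(S))$ lies in $\A$ and is thus
proper. Let $f,g\notin\Inv(L(S))$. By~\eqref{eq:all}, some coefficient $c$ in
the expansion of $\hat f$ and some coefficient $c'$ in that of $\hat g$ lie
outside $I$. As $I$ is prime, there is an $n$ with $c(\vs(n))\,c'(\vs(n))\neq0$.
By~\eqref{eq:one}, both $\hat f(\vu,\vv,\vs(n))$ and $\hat g(\vu,\vv,\vs(n))$
lie outside $\A$. As $\A$ is prime, their product is non-zero at some
$\va\in S$. Then $d(\va,\vs(n))\neq0$, and $fg$ is non-zero at the state
$\vR(\va,\vs(n))\in L(S)$.\qed
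\end{proof}

\subsection{Loops with conditional branches}

Now consider a loop~\eqref{eq:program} whose inner loops $L_1,\dots,L_r$ are
extended P-solvable, with ideals of algebraic dependencies $I_1,\dots,I_r$.
Algorithm~\ref{alg:main} is the fixed point algorithm
of~\cite{hjk}.\footnote{We state the algorithm that is analyzed in the proof of
Theorem~21 of~\cite{hjk} and run in the example following it. Line~6 of the
printed pseudocode has $\I_{old}$ in place of $\I_{new}$, has the index
$i\cdot j$ in place of $(j-1)r+i$, and omits the saturation. Read literally, it
returns $\{0\}$ whenever $r\geq2$.}
We call one pass through its outer loop a \emph{round}.

\begin{algorithm}
  \caption{The fixed point computation of~\cite{hjk}}
  \label{alg:main}
  \begin{algorithmic}[1]
    \State $\I_{new}\gets\langle v_1-u_1,\dots,v_m-u_m\rangle$
    \Repeat
      \State $\I_{old}\gets\I_{new}$
      \For{$i=1,\dots,r$}
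        \State $\I_{new}\gets\Phi_{L_i}(\I_{new})$
      \EndFor
    \Until{$\I_{new}=\I_{old}$ or $\I_{new}=\{0\}$}
    \State \Return $\I_{new}$
  \end{algorithmic}
\end{algorithm}

Continue the list of inner loops periodically by $L_{k+r}=L_k$, and set
\begin{align*}
  S_0&=\{\vu\}, & \I_0&=\langle v_1-u_1,\dots,v_m-u_m\rangle,\\
  S_k&=L_k(S_{k-1}), & \I_k&=\Phi_{L_k}(\I_{k-1}).
\end{align*}
Then $\bigcup_kS_k$ is the set of reachable states, and round $j$ ends with the
ideal $\I_{jr}$.

\begin{theorem}\label{thm:main}
For every loop~\eqref{eq:program} with extended P-solvable inner loops, the
following holds.
\begin{enumerate}
\item $\I_k=\Inv(S_k)$ for all $k$. If Algorithm~\ref{alg:main} terminates, it
  returns the invariant ideal.
\item If $I_1,\dots,I_r$ are prime, Algorithm~\ref{alg:main} terminates after at
  most $m$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Correctness:} We have $\I_0=\Inv(S_0)$, so Lemma~\ref{lem:step} gives
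$\I_k=\Inv(S_k)$ for all $k$. Hence $\bigcap_k\I_k$ is the invariant ideal, and
the $\I_k$ decrease by~\eqref{eq:zero}. If a round leaves the ideal unchanged or
makes it zero, no later round would change it. The output is therefore
$\bigcap_k\I_k$.

\emph{Termination:} The ideal $\I_0$ is prime, so by Lemma~\ref{lem:step} every
$\I_k$ is prime. If the algorithm has not stopped after $m$ rounds, then
\[\{0\}\subsetneq\I_{mr}\subsetneq\dots\subsetneq\I_r\subsetneq\I_0
  \subsetneq\I_0+\langle u_1\rangle\subsetneq\dots
  \subsetneq\I_0+\langle u_1,\dots,u_m\rangle\]
is a chain of primes of length $2m+1$ in $\K[\vu,\vv]$. This contradicts
Theorem~\ref{thm:krull}.\qed
\end{proof}

\begin{example}
The bound is attained for every $m$. Let $r=1$, and let $B_1$ consist of the
assignments $v_j\ass v_j+(n+1)^j-n^j$ for $j=1,\dots,m$. The closed form is
$v_j+n^j$, and $I_1=\{0\}$ is prime. The states in $S_k$ have the coordinates
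$u_j+n_1^j+\dots+n_k^j$. The first $m$ power sums in $k$ variables are
algebraically dependent for $k<m$ and independent for $k=m$. So the invariant
ideal is $\{0\}$, and it is first reached in round $m$.
\end{example}


\section{Counterexamples and Termination Criteria}\label{sec:limits}

\paragraph{\bf Failure of termination and of the bound.}
The second part of Theorem~\ref{thm:main} fails without its hypothesis, already
for affine assignments.

\begin{example}\label{ex:diverge}
Let $\omega$ be a root of unity of order $e>1$, and consider the branches
\[B_1:\ v\ass\omega v,\qquad\qquad B_2:\ v\ass\omega v+1.\]
Their closed forms $\omega^nv$ and $\omega^nv+(\omega^n-1)/(\omega-1)$ are
polynomials in $v$ and $\omega^n$, so both inner loops are extended P-solvable.
Each closed form has period $e$ in $n$. Hence $S_k$ is a finite subset of
$\K[u]$, and $\I_k$ contains the non-zero polynomial $\prod_{a\in S_k}(v-a)$.
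On the other hand, the path $B_1^{e-1};B_2$ adds $1$ to $v$. So all of
$u,u+1,u+2,\dots$ are reachable, and the invariant ideal is $\{0\}$. No $\I_k$
equals the invariant ideal, and by the first part of Theorem~\ref{thm:main} the
algorithm does not terminate.
\end{example}

This refutes the termination claim in Theorem~21 of~\cite{hjk}. It also shows
that Algorithm~2 of that paper, which is designed to return $\I_{mr}$ directly,
can output polynomials that are not invariants.

The error lies in part~2 of Proposition~19 of~\cite{hjk}, according to which
every minimal prime of $\I_{k+1}$ is contained in a minimal prime of $\I_k$. For
$\omega=-1$ we have $\I_0=\langle v-u\rangle$ and
$\I_1=\langle v-u\rangle\cap\langle v+u\rangle$, and $\langle v+u\rangle$ is not
contained in $\I_0$. The proof given there applies the containment lemma to each
minimal prime of $I_1=\langle y_1^2-1\rangle$. That lemma needs the point
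$\vs(0)$, which represents zero iterations, and $\vs(0)$ is not a zero of
$\langle y_1+1\rangle$.

\begin{example}
It is not enough to exclude bases that are themselves roots of unity. The block
$B_1$ below is the one used in~\cite{hjk} to exhibit a non-prime ideal of
dependencies. We add a second branch:
\[B_1:\ v_1\ass2v_1;\ v_2\ass-2v_2,\qquad
  B_2:\ v_1\ass2v_1-2v_2;\ v_2\ass-2v_2.\]
Both are diagonalizable linear maps, and the bases are $2$ and $-2$. They act on
$\tau=v_1/v_2$ by $\tau\mapsto-\tau$ and $\tau\mapsto1-\tau$. So $\tau$ takes
finitely many values on $S_k$, all in $\pm u_1/u_2+\Z$, but infinitely many on
the reachable states. The product of $u_2(v_1-\tau v_2)$ over the values on
$S_k$ lies in $\I_k$ and is not an invariant. Again the algorithm does not
terminate.
\end{example}

\begin{example}
Even for terminating runs, no function of $m$ and $r$ bounds the number of
rounds. Let $\xi$ be a root of unity of order $N$, and let $B_1$ and $B_2$ be
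blocks of linear assignments that compute
\[(v_1,v_2)\mapsto(v_2,v_1)\qquad\text{and}\qquad
  (v_1,v_2)\mapsto(\xi v_2,\xi^{-1}v_1).\]
These maps are involutions, with closed forms
$\frac12(\vv+B_i\vv)+\frac12(-1)^n(\vv-B_i\vv)$. They exchange the states of the
form $(\xi^tu_1,\xi^{-t}u_2)$ with those of the form $(\xi^tu_2,\xi^{-t}u_1)$,
replacing $t$ by $-t$ and by $1-t$, respectively. So exactly $2N$ states are
reachable, and the algorithm terminates. After $j$ rounds only exponents with
$|t|\leq j$ occur, which gives $|S_{jr}|\leq4j+2$. Distinct finite sets of
states have distinct ideals, so at least $(N-1)/2$ rounds are needed.
\end{example}

\paragraph{\bf The hypothesis in terms of the bases.}
Primality of $I$ can be read off from the bases. The proof uses the familiar
linear independence argument for hypergeometric sequences;
see~\cite{petkovsek} and~\cite[Sect.~4.3]{issac}.

\begin{proposition}\label{prop:torsion}
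Suppose that $\theta_1,\dots,\theta_\kappa$ are non-zero, and let $\Gamma$ be
the multiplicative group they generate. Then $I$ is prime if and only if
$\Gamma$ is torsion-free.
\end{proposition}

\begin{proof}
Let $\omega\in\Gamma$ have finite order $e>1$. There are monomials $\mu,\nu$ in
$y_1,\dots,y_\kappa$ with $\omega^n=\mu(\vs(n))/\nu(\vs(n))$. Then
$\prod_{j=0}^{e-1}(\mu-\omega^j\nu)$ lies in $I$, while the factor with index
$j$ is non-zero at $\vs(j+1)$. So $I$ is not prime.

Now let $\Gamma$ be torsion-free, and hence free abelian. To each
$(\gamma,\alpha)\in\Gamma\times\Z^\ell$ attach the nowhere vanishing sequence
$h(n)=\gamma^n\prod_j((n+\zeta_j)^{\underline n})^{\alpha_j}$. It satisfies
$h(n+1)=\rho(n)h(n)$ with $\rho(x)=\gamma\prod_j(x+1+\zeta_j)^{\alpha_j}$.
Suppose that a relation $\sum_ic_i(n)h_i(n)=0$ holds for all large $n$, where
the $c_i\in\K(x)$ are non-zero and the $h_i$ belong to distinct pairs. Choose
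one with the fewest terms, necessarily at least two, and normalize it to
$c_1=1$. Shifting $n$ and subtracting $\rho_1(n)$ times the relation removes the
first term. By minimality all coefficients then vanish, so
\[\rho_1(x)/\rho_2(x)=c_2(x+1)/c_2(x).\]
The right side is a quotient of monic polynomials, and it has as many zeros as
poles in each class of $\K$ modulo $\Z$. As the $\zeta_j$ lie in distinct
classes, $h_1$ and $h_2$ belong to the same pair, a contradiction.

The sequence $n$ and the sequences $h$ therefore generate the group ring of
$\Gamma\times\Z^\ell$ over $\K[x]$. This is a ring of Laurent polynomials, so
its subring $\K[\vy]/I$ is an integral domain.\qed
\end{proof}

Theorem~\ref{thm:main}, Proposition~\ref{prop:torsion} and
Example~\ref{ex:diverge} combine into a dichotomy.

\begin{corollary}
Let $G$ be a subgroup of the multiplicative group of $\K$. If $G$ is
torsion-free, Algorithm~\ref{alg:main} returns the invariant ideal within $m$
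rounds for every extended P-solvable loop with bases in $G$. Otherwise it fails
to terminate on some such loop with $m=1$ and $r=2$.
\end{corollary}

\paragraph{\bf Arbitrary inputs.}
Following the minimal primes, as in~\cite{kapur,kovacs,hjk}, does yield a
statement about all inputs, once their number is taken into account. We recall
some standard facts~\cite{eisenbud}. A proper radical ideal $\A$ of a polynomial
ring, such as $\Inv(S_k)$, is the intersection of its finitely many minimal
primes, and every prime that contains $\A$ contains one of them. If $g$ lies in
one of them, then $gf\in\A$ for some $f\notin\A$. The \emph{height} of a prime
is the maximal length of a chain of primes inside it.

\begin{theorem}\label{thm:criterion}
Algorithm~\ref{alg:main} terminates if and only if there is a $\beta\in\N$ such
that every $\I_{jr}$ has at most $\beta$ minimal primes. In that case it performs
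at most $\binom{m+\beta}{m}-1$ rounds.
\end{theorem}

\begin{proof}
If the algorithm terminates, the sequence $(\I_{jr})_j$ is eventually constant,
so $\beta$ exists. Conversely, let $\beta$ be given, and let $\A$ be the ideal
with which some round begins. Then $\A\neq\{0\}$. For non-zero $g\in\K[\vu]$,
$gf\in\A$ implies $f\in\A$, because $\A$ has the form $\Inv(S)$. Thus every
minimal prime of $\A$ meets $\K[\vu]$ only in $0$. A chain of primes inside it
remains a chain of primes in the localization $\K(\vu)[\vv]$, so by
Theorem~\ref{thm:krull} its height is between $1$ and $m$. Let
$\chi(\A)\in\N^m$ list the numbers of minimal primes of heights $1,\dots,m$.

Suppose that the next round begins with $\A'\subsetneq\A$. Let $h$ be the least
height at which the minimal primes of $\A$ and $\A'$ differ. A minimal prime $P$
of $\A$ of height $h$ contains a minimal prime $Q$ of $\A'$. If $Q\neq P$, then
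$Q$ has smaller height and is therefore also a minimal prime of $\A$, which is
impossible. So at height $h$ the ideal $\A'$ has all minimal primes of $\A$ and
at least one more. Hence $\chi$ increases lexicographically from round to round.
There are only $\binom{m+\beta}{m}-1$ non-zero vectors in $\N^m$ whose entries
sum to at most $\beta$.\qed
\end{proof}

For $\beta=1$ this is again the bound $m$.


\section{Conclusions}

We analyzed the fixed point algorithm of~\cite{hjk} by means of a single lemma,
which identifies each computed ideal with the invariants of a set of states. The
output of the algorithm is correct whenever there is one. If the ideals of
algebraic dependencies are prime, at most $m$ rounds are needed, and this bound
is attained. Without that hypothesis both termination and the bound can fail,
and termination is equivalent to a bound on the number of minimal primes.

Our counterexamples concern this algorithm and do not show that the invariant
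ideal is uncomputable. For affine assignments over the rationals it is
computable by~\cite{hopw}. We leave open whether another method computes it for
all extended P-solvable loops with non-zero bases.


\end{document}
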